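# Perfect Simulation for Area-interacting Polygonal Markov Fields: Polynomial Time at Bounded Area-to-length Ratio, and NP-hardness in General

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider polygonal Markov fields with V-shaped nodes in the unit square, with empty boundary condition, length interaction $\beta$, and an area interaction $U$ given by an arbitrary $n\times n$ image. These are the posterior distributions of polygonal image segmentation. We construct a perfect sampler whose expected number of real-number operations is polynomial in $n$ and $\beta$, for all $\beta\ge0$ and all images, provided the ratio $\|U\|_\infty/(\beta+2)$ stays bounded. For large $\beta$ the ratio may grow like a small power of $\beta$, if a small set of grey level offsets is excluded. Some restriction is necessary. For every fixed $\beta$, even approximate simulation in polynomial time is impossible unless NP = RP, already when the log-likelihood ratio of each pixel is bounded by one.

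*Key words:* area interaction, image segmentation, loop erasure, NP-hardness, perfect simulation, polygonal Markov field

## 1. Introduction

The polygonal Markov fields of Arak & Surgailis (1989) were proposed as priors for image segmentation by Clifford & Middleton (1989). The data enter through an *area interaction*, that is, through the integral over the black region of a potential $U$ read off from the image. This paper asks when the resulting distribution can be simulated exactly and in polynomial time.

Metropolis–Hastings samplers were developed by Clifford & Nicholls (1994), Schreiber (2005) and Kluszczyński *et al.* (2007), without bounds on their rates of convergence. Schreiber (2005) gave a perfect scheme for $U=0$ at low temperature. Van Lieshout & Schreiber (2007) obtained implementable perfect samplers for $U=0$ and length interaction $\beta\ge2$, by representing contours as closed random walks, and they named the area-interacting regime as a goal for further work. The difficulty in that regime is that an informative image forces long contours, which are exponentially unlikely under the prior.

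We prove two results for the unit square with empty boundary condition. Write $b=\beta+2$, and let $U$ be an $n\times n$ image with $|U|\le Rb$, where $R\ge1$.

- For bounded $R$, all $\beta\ge0$ and *every* image, a perfect sample can be drawn in an expected number of operations polynomial in $b$ and $n$. Thus a fixed segmentation energy can be cooled to any temperature at a cost polynomial in the inverse temperature, whatever its local minima. For large $b\ge(R+1)^{40}$, the cost is polynomial uniformly in $R$ for all but a small fraction of grey level offsets (theorem 1 and corollary 1).
- For every fixed real $\beta$, including the Arak prior $\beta=0$, approximate simulation for general images with $|U|\le n^2$ is NP-hard (theorem 2).

The idea of the sampler is to confine each long contour to a tube, found by a minimum cut computation. Within a tube we drop self-avoidance. The contour then becomes a closed Markov chain of lines, and loop erasure shows that this chain is self-avoiding with high probability anyway. All remaining configurations are covered by one crude proposal of negligible mass.

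Several ingredients are familiar. Minimum cuts were brought to image restoration by Greig *et al.* (1989), and the monotonicity of minimizers under offsets is standard (Chambolle, 2005). Jermyn & Ishikawa (2001) used Green's theorem to turn region terms into edge terms. Felzenszwalb (2013) sampled a single shape with vertices on a grid by dynamic programming. Lemma 2 is an elementary version of the regularity theory for almost minimal boundaries (Maggi, 2012), and overlapping proposals are combined as in Karp *et al.* (1989). The hardness proof uses the replication device of Jerrum *et al.* (1986); see Goldberg *et al.* (2015) for the related planar hard core model.

The paper is organized as follows. Section 2 defines the model and its energy. Section 3 derives the tube representation, and section 4 presents the sampler. Hardness is proved in section 5, and section 6 concludes.

## 2. Polygonal Markov fields and segmentation energies

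We write $\ell$ for length, $|A|$ for area, $B(x,r)$ for a disc and $N_r(\cdot)$ for a closed $r$-neighbourhood. The letters $C$ and $c$ denote positive absolute constants.

### 2.1. Area-interacting polygonal Markov fields

Let $D=(0,1)^2$. A *contour* is a simple closed polygon. The family $\Gamma_D$ consists of the finite unions $\gamma$ of disjoint contours in $D$ with no two edges co-linear. We write $k(\gamma)$ for the number of edges, and $A(\gamma)$ for the *black set* of points enclosed by an odd number of contours. For a finite set $(l)$ of lines, $\Gamma_D(l)$ consists of the configurations whose edges lie on these lines, exactly one on each.

Let $\mu$ be the isometry-invariant measure on lines. We use three standard facts.

**(G1)** The measure of the lines meeting a compact convex set is its perimeter.

**(G2)** For lines crossing a given line at position $t$ and angle $\phi\in(0,\pi)$, $\mathrm d\mu=\sin\phi\,\mathrm d\phi\,\mathrm dt$.

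**(G3)** The ordered pairs of lines intersecting in $\mathrm dx$ have measure $2\pi\,\mathrm dx$.

Define a reference measure on $\Gamma_D$ by
$$m(G)=\sum_{k\ge0}\frac1{k!}\int \#\big(\Gamma_D(l)\cap G\big)\,\mathrm d\mu^k(l).$$
Let $U$ be constant on each of the $n\times n$ pixels of $D$. With $b=\beta+2$, the *area-interacting field* has law
$$\mathbb P_{\beta,U}(\mathrm d\gamma)=\frac1Z\exp\Big(-b\,\ell(\gamma)-\int_{A(\gamma)}U\Big)\,m(\mathrm d\gamma).\tag{1}$$
For $U=0$ this is the field of Van Lieshout & Schreiber (2007). In segmentation, $-U/n^2$ is the log-likelihood ratio of a pixel being black rather than white.

A *walk* is a tuple $(l_1,\dots,l_k)$ of $k\ge3$ lines, identified with the oriented closed polygon with vertices $v_i=l_i\cap l_{i+1}$ (indices modulo $k$). It may cross itself. Walks carry the measure $\vec m=\sum_kk^{-1}\mu^k$. On single contours, $m$ is the restriction of $\vec m$ to simple anticlockwise walks. On families of $j$ disjoint contours it is the product measure divided by $j!$. Degenerate positions of the lines are null and are ignored.

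The following bound is the analogue for V-shaped nodes of a result of Kahn (2015) for T-tessellations.

**Lemma 1**
*For each $\xi>0$ there is $C_\xi$ such that $\#\Gamma_D(l)\le C_\xi(\xi k)^k$ for all sets of $k$ lines in general position.*

*Proof.* By the cutting lemma (Chazelle & Friedman, 1990), for each $r\ge1$ the plane can be divided into at most $Cr^2$ possibly unbounded triangles, the interior of each meeting at most $k/r$ of the lines. After a small generic translation, no intersection point of two lines lies on a side, and each triangle meets at most $k/r+6$ lines within $D$.

Suppose $j$ edges have their endpoints in different triangles. Record their lines and the triangles containing their endpoints, in at most $\binom kj(Cr^2)^{2j}$ ways. This fixes the $2j$ points at which they enter those triangles. Within each triangle these points are joined in pairs by disjoint paths, so there are at most $4^j$ pairings in all.

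The other $k-j$ edges lie on these paths, or on contours inside a single triangle. List them path by path and then contour by contour. There are at most $8^k(k+1)^{Cr^2}$ choices for the lengths and triangles of the lists, and at most $k/r+6$ choices for each entry. Summing over $j$ gives the bound $(k+1)^{Cr^2}8^k(k/r+Cr^4)^k$. Take $r>16/\xi$. ∎

Edges are no longer than $\sqrt2$. Hence, for any non-negative function $\psi$ with integral at most 5 over the lines meeting $D$,
$$\int \mathrm e^{-b\ell(\gamma)}\prod_{e\in\gamma}\psi(l[e])\,m(\mathrm d\gamma)\le C',\tag{2}$$
where $l[e]$ is the line of the edge $e$, and $C'$ depends only on a lower bound for $b$. In particular, $Z$ is finite.

### 2.2. The segmentation energy

Let $b>0$, let $R\ge1$ satisfy $|U|\le Rb$, and put $u=U/b$. For polygonal sets $A\subseteq\bar D$ define
$$F(A)=\operatorname{Per}(A)+\int_Au,\qquad F_*=\inf_AF(A)\le0 .$$
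The perimeter includes any part of $\partial A$ lying on $\partial D$. This is the two-phase energy of Chan & Vese (2001) with fixed grey levels. It is submodular:
$$F(A\cup A')+F(A\cap A')\le F(A)+F(A').\tag{3}$$
The *ambiguity* of the image is
$$a=\sup\big\{|A\triangle A'|:\ F(A),F(A')\le F_*+b^{-1/5}\big\}\le1 .$$

A *cycle* $\gamma$ is any finite family of closed polygonal curves in $\bar D$. Its black set $A(\gamma)$ is the set of odd total winding number, and we put $F(\gamma)=\ell(\gamma)+\int_{A(\gamma)}u$. Then $F(\gamma)\ge F_*$, and (1) has density $\mathrm e^{-bF}/Z$. The winding number function $w_\omega$ of a closed curve satisfies $\int|w_\omega|\le\ell(\omega)^2/4\pi$, by the isoperimetric inequality applied to its simple loops.

Until the end of the proof of theorem 1 we assume $b\ge\max(b_0,R^{20})$, where $b_0$ is a sufficiently large absolute constant. Set
$$\delta=\Big(\frac{\log b}{Rb}\Big)^{1/2},\qquad \varepsilon=500R^2\delta,\qquad K=\lceil2b\varepsilon\rceil,\qquad\eta=\tfrac12b^{-1/5},$$
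$$\rho=10^{-9}/R,\qquad s=1/\lceil20/\rho\rceil,\qquad h=s/(4\lceil b^3\rceil).$$
Then $\varepsilon\le b^{-2/5}$, $K\le b$ and $b^{-4}\le h\le b^{-3}$. Moreover, $R^2\varepsilon/\eta$ and $h/\delta^2$ tend to zero as $b\to\infty$, uniformly in $R$.

We need a simple approximation. Let $\theta$ be a closed polygonal curve in $\bar D$ of length $\ell\ge3\delta$, and mark $\lceil\ell/\delta\rceil\le2\ell/\delta$ equally spaced points on it. Let $\theta'$ be any polygon in $\bar D$ whose successive vertices are within $2h$ of these points. Then
$$\ell(\theta')\le(1+\delta)\ell,\qquad\int|w_{\theta'}-w_\theta|\le\delta\ell,\qquad w_{\theta'}=w_\theta\ \text{ outside }N_{2\delta}(\theta).\tag{4}$$
Indeed, replacing one arc by its chord changes $w$ by at most $\delta^2/\pi$ in $L^1$. Moving one vertex a distance $t$ changes $w$ by at most $\sqrt2\,t$ in $L^1$, and the length by at most $2t$. If $\ell<3\delta$, then (4) holds with $\theta'$ empty.

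The lines through pairs of points of $(h\mathbb Z)^2\cap\bar D$ divide $D$ into polynomially many *cells*. Minimizing $F(A)+t|A|$ over unions of cells is a minimum cut problem, also when the colours of some cells are prescribed. It is therefore solvable in polynomial time.

By (4), any cycle of length at most $2R$ can be replaced by a union of cells, increasing $F+t|\cdot|$ by at most $\varepsilon/4$ for $|t|\le1$. Let $A_0$, $A_+$ and $A_-$ be the minimizing unions of cells for $t=0$, $\eta$ and $-\eta$. Sets with $F+t|\cdot|\le0$ have perimeter at most $2R$, so these three sets attain the respective infima over all polygonal sets to within $\varepsilon/4$. Writing $\hat F=F(A_0)$, we obtain
$$F_*\le\hat F\le F_*+\varepsilon/4,\qquad|A_-\setminus A_+|\le a,\tag{5}$$
the latter because $F(A_\pm)\le F_*+\eta+\varepsilon/4$.

If $F(A)\le F_*+3\varepsilon$, then (3) gives $F(A\cup A_-)\le F(A_-)+3\varepsilon$ and $F(A\cap A_+)\le F(A_+)+3\varepsilon$. Comparison with the near-minimality of $A_\mp$ yields
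$$|A\setminus A_-|\le4\varepsilon/\eta,\qquad|A_+\setminus A|\le4\varepsilon/\eta.\tag{6}$$

## 3. Tube representation for nearly optimal configurations

Call a contour *long* if its length is at least $1/R$, and *short* otherwise. For a cycle $\gamma$ made of contours, let $\gamma^L$ and $\gamma^S$ be its long and short parts. Deleting a short contour of length $\ell$ lowers $F$ by at least $\ell-R\ell^2/4\pi\ge\ell/2$. Thus
$$F(\gamma)\ge F(\gamma^L)+\ell(\gamma^S)/2.\tag{7}$$

A *template* is a cycle $\tau$ of long contours, possibly empty, with $F(\tau)\le F_*+3\varepsilon$. It has length at most $2R$, and so at most $2R^2$ contours.

**Lemma 2**
*Let $\tau$ be a template.*

*(i) If $x,y\in\tau$ and $|x-y|\le10^6\rho$, then $x$ and $y$ lie on the same contour and are joined by an arc of length at most $2|x-y|+6\varepsilon$.*

*(ii) Let $x\in\tau$ and $t\in\{\rho,1000\rho\}$. Then $B(x,t/3)$ contains two discs of radius $t/10$ that miss $\tau$ and have opposite colours. One of them is inside the contour through $x$.*

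*Proof.* Replacing an arc of length $t'$ with endpoints $p,q$ by its chord cannot lower $F$ by more than $3\varepsilon$. Hence
$$|p-q|\ge t'(1-Rt'/\pi)-3\varepsilon.\tag{8}$$

(i) Put $t_0=1/(10R)$, so that $|x-y|\le t_0/100$. If $x$ and $y$ are joined by an arc of length at most $2t_0$, then (8) gives the claim.

Otherwise, the arcs of length $2t_0$ centred at $x$ and $y$ are distinct parts of the cycle, and both lie in $B(x,1.01t_0)$. Two of their four endpoints subtend an angle at most $\pi/2$ at $x$. So the endpoints can be paired by two chords of total length at most $1.01(2+\sqrt2)t_0<3.45t_0$. Replacing the arcs by these chords gives a cycle whose black set has changed only in that disc. This lowers $F$ by at least $0.55t_0-R\pi(1.01t_0)^2>0.2t_0>3\varepsilon$, a contradiction.

(ii) Let $\alpha$ be the arc of length $2t$ centred at $x$, with endpoints $p,q$. By (8), $|p-q|\ge2t(1-10^{-5})$. The arc lies in the ellipse with foci $p,q$ and major axis $2t$, hence within $t/100$ of the line through $x$ parallel to $pq$. By (i), $\tau\cap B(x,t/3)\subseteq\alpha$.

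Let $\nu$ be a unit normal to $pq$. The discs of radius $t/10$ centred at $x\pm t\nu/6$ lie in $B(x,t/3)$ and miss $\tau$. The points $p$ and $q$ lie on opposite sides of the line through these centres. So the segment joining the centres is crossed an odd number of times by $\alpha$, and by no other part of $\tau$. ∎

Orient each contour $\theta$ of a template anticlockwise. Let $o_\theta$ be the centre of an inner disc given by lemma 2(ii) with $t=1000\rho$. It lies at distance at least $100\rho$ from $\tau$. We call $N_{3\rho}(\theta)\cap\bar D$ the *tube* of $\theta$.

**Lemma 3**
*Let $\omega$ be a contour in the tube of $\theta$. Put $I=\operatorname{int}\theta$ if $\omega$ encloses $o_\theta$, and $I=\emptyset$ otherwise. Then $I\triangle\operatorname{int}\omega$ is contained in $N_{11\rho}(\theta)$ and has area at most $\ell(\omega)/(2R)$.*

*Proof.* If $\ell(\omega)\le\rho$, use the isoperimetric inequality. Otherwise, cut $\omega$ into at most $2\ell(\omega)/\rho$ arcs of length at most $\rho$, and join each cut point to a nearest point of $\theta$. Consecutive nearest points are within $7\rho$ of each other. By lemma 2(i) they are joined by arcs of $\theta$ of length at most $15\rho$.

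This writes $\omega$ as the sum of a closed curve running along $\theta$ and of loops of length at most $22\rho$. Each loop lies in a disc of radius $11\rho$ centred on $\theta$. Outside these discs, $w_\omega$ is an integer multiple of $w_\theta$, and the multiple is $w_\omega(o_\theta)$. The discs have total area at most $800\rho\,\ell(\omega)$. ∎

Let $\operatorname{sgn}\theta$ be $+1$ or $-1$ according as $\theta$ is enclosed by an even or odd number of other contours of $\tau$. For an oriented closed polygon $\omega$ put
$$E_\theta(\omega)=\ell(\omega)+\operatorname{sgn}\theta\int u\,w_\omega .$$
Choose, in the tube of each $\theta$, an anticlockwise contour $\omega_\theta$ enclosing $o_\theta$. By lemmas 2(i) and 3, these contours are disjoint and are nested in the same way as those of $\tau$. Therefore
$$F\Big(\bigcup_\theta\omega_\theta\Big)=\sum_\theta E_\theta(\omega_\theta).\tag{9}$$
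For any oriented contour $\omega$ in the tube of $\theta$,
$$E_\theta(\omega)\ge\begin{cases}E_\theta(\theta)-3\varepsilon,&w_\omega(o_\theta)=1,\\ \ell(\omega)/2,&w_\omega(o_\theta)=0,\\ \ell(\theta)-E_\theta(\theta),&w_\omega(o_\theta)=-1.\end{cases}\tag{10}$$
The first case follows from (9) on replacing $\theta$ alone by $\omega$. The other two follow from lemma 3.

Let $\mathcal C_\theta$ be the family of contours in $D\cap N_\rho(\theta)$ that enclose $o_\theta$ and have at most $K$ edges. Let $\Gamma[\tau]$ consist of those $\gamma\in\Gamma_D$ whose long part consists of exactly one member of $\mathcal C_\theta$ for each $\theta\in\tau$.

We now compute a list of templates.

1. Divide the plane into grid squares $Q$ of side $s$. Call $Q$ *ambiguous* if $|Q\cap(A_-\setminus A_+)|>s^2/2$.
2. Run through all labellings of the ambiguous squares as black, white or free. For each, minimize $F$ over unions of cells, requiring the concentric square of side $s/2$ in each black or white $Q$ to have that colour.
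3. Whenever the minimum is at most $\hat F+2\varepsilon$, split the boundary of the minimizer into contours and add its long part to the list.

By (5) and (7), the list $\tau_1,\dots,\tau_J$ consists of templates, and
$$J\le3^{2a/s^2}\le\exp(CR^2a).\tag{11}$$

**Lemma 4**
*Every $\gamma\in\Gamma_D$ with $F(\gamma)\le\hat F+\varepsilon$ and $k(\gamma)\le K$ belongs to some $\Gamma[\tau_j]$.*

*Proof.* By (7), $\gamma^L$ is a template. Label an ambiguous square free if it meets $\gamma^L$, and by its colour under $\gamma^L$ otherwise. As $2\delta<s/4$, the approximation (4) of $\gamma^L$ by cells obeys these constraints. So this labelling contributes a template $\tau$. By (7), the short contours discarded in step 3 have total length at most $6\varepsilon$, and so enclose area at most $3\varepsilon^2$.

A square $Q$ that misses both $\tau$ and $\gamma^L$ has the same colour under both. If $Q$ is ambiguous, this follows from the constraint, since $3\varepsilon^2<s^2/4$. Otherwise, (6) shows that the two black sets differ in $Q$ by at most $s^2/2+16\varepsilon/\eta<s^2$.

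Every disc of radius $\rho/10$ contains a grid square. So by lemma 2(ii), for each point $x$ of one of the two templates, $B(x,\rho/3)$ contains two squares that miss it and have opposite colours under it. The other template must then meet $B(x,\rho/3)$. Thus each template lies within $\rho/3$ of the other.

By the separation in lemma 2(i), their contours correspond bijectively, with each $\omega\in\gamma^L$ contained in $N_\rho(\theta)$ for its partner $\theta$. If $\omega$ did not enclose $o_\theta$, lemma 3 would show that deleting it lowers $F$ by at least $1/(2R)>3\varepsilon$. Hence $\omega\in\mathcal C_\theta$. ∎

## 4. Perfect simulation using closed random walks

We count arithmetic operations, comparisons, evaluations of elementary functions and uniform random numbers at unit cost. Our subroutines may *fail*, so the densities of their outputs may integrate to less than one.

### 4.1. Unguided contours

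The first subroutine is a variant of the random walk of Van Lieshout & Schreiber (2007) in which the number of edges is drawn in advance. Put $\lambda=\mathrm e^{4\pi/3}$.

**Algorithm 1 (unguided contours).** *Repeat steps 1–3 independently a Poisson$(4\pi/3)$ number of times.*

1. *Draw $k\ge3$ with probability $2^{2-k}$. Draw $(l_k,l_1)$ from $\mu\times\mu$ conditioned on $l_k\cap l_1\in D$.*
2. *For $i=1,\dots,k-2$, move from the current vertex along $l_i$ by a signed distance with density $8\mathrm e^{-16|t|}$. Through the new vertex draw $l_{i+1}$, at an angle with density $\frac12\sin\phi$.*
3. *Close the walk at $l_{k-1}\cap l_k$. Keep it with probability $(3/k)\mathrm e^{-16\ell'}$, where $\ell'$ is the total length of its edges on $l_{k-1}$ and $l_k$. Otherwise fail.*

*Return the union of the walks if it belongs to $\Gamma_D$, and fail otherwise.*

By (G2) and (G3), a kept walk has density $(3/k)(8\pi)^{-1}2^k\mathrm e^{-16\ell}$ with respect to $\mu^k$. Each contour arises from $2k$ tuples, so its density with respect to $m$ is $(3/4\pi)2^k\mathrm e^{-16\ell}$. The output of algorithm 1 therefore has $m$-density $g/\lambda$, where
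$$g(\gamma)=2^{k(\gamma)}\mathrm e^{-16\ell(\gamma)}.\tag{12}$$
The number of lines drawn has finite moments of all orders.

### 4.2. Contours in a tube

Divide $\bar D$ into squares of side $h$. A *word* is a sequence $V=(V_1,\dots,V_k)$ of such squares with $3\le k\le K$. Put $\Delta=h^{70}$. Say that two lines *nearly meet* in a square if it contains a point within $2\Delta$ of both. Define
$$S(V)=\{(l_i):\ l_i\cap l_{i+1}\in V_i\text{ for all }i\},$$
$$S^+(V)=\{(l_i):\ l_i\text{ and }l_{i+1}\text{ nearly meet in }V_i\text{ for all }i\}.$$
The next lemma controls the discretization error, even in the presence of short edges and nearly parallel lines.

**Lemma 5**
*For every word, $\mu^k(S(V))\ge h^{6k}$ and $\mu^k(S^+(V))\le(1+h)\,\mu^k(S(V))$.*

*Proof.* Let $\Delta\le\sigma\le h/4$. Call a line *$\sigma$-deep* in a square if it meets the concentric square of side $h-2\sigma$. Its chord then has length at least $2\sigma$. By (G1), the lines that pass within $2\Delta$ of a square without being $\sigma$-deep have measure $4\pi\Delta+8\sigma\le21\sigma$.

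*Faulty pairs.* Call $(l,l')$ *faulty* if the lines nearly meet in a given square but do not meet in it. Suppose $l$ is $\sqrt\Delta$-deep. A point of the square within $2\Delta$ of $l$ is then within $2\sqrt\Delta$ of the chord of $l$, as is seen by joining it to a point of the square at distance $\sqrt\Delta$ on the other side of $l$. So $l'$ passes within $4\sqrt\Delta$ of this chord and misses it. Such lines have measure $8\pi\sqrt\Delta$. Adding the pairs in which $l$ is not $\sqrt\Delta$-deep, the faulty pairs have measure at most $50\sqrt\Delta$.

*Filling a gap.* Let $q\ge2$. Suppose $l_p$ is $\sigma$-deep in $V_p$, and $l^*=l_{p+q+1}$ is $\sigma$-deep in $V_{p+q}$. We claim that
$$\mu^q\{(l_{p+1},\dots,l_{p+q}):\ l_i\cap l_{i+1}\in V_i\text{ for }p\le i\le p+q\}\ge\sigma^3h^{5q}.\tag{13}$$
By (G2), if a set of directions of measure $\varphi$ is allowed at each point of a subset of length $t$ of a line, the resulting lines have measure at least $t\varphi^2/5$. From any point of $\bar D$, the central disc of radius $h/4$ of a square subtends an angle at least $h/4$.

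For $i=p+1,\dots,p+q-1$, choose $l_i$ to cross the chord of $l_{i-1}$ in $V_{i-1}$, to meet the central disc of $V_i$, and to make an angle at least $h/16$ with $l^*$. The first choice has measure at least $c\sigma h^2$, and each later one at least $ch^3$.

A part of length $h/4$ of the chord of $l_{p+q-1}$ in $V_{p+q-1}$ now lies at distance at least $ch^2$ from $l^*$. From there, the chord of $l^*$ in $V_{p+q}$ subtends an angle at least $c\sigma h^2$. So the choices of $l_{p+q}$ have measure at least $c\sigma^2h^5$. As $h$ is small, (13) follows.

To prove the first assertion, choose $l_k$ to meet the central discs of $V_{k-1}$ and $V_k$. Such lines have measure at least $h^4$. Then apply (13) with $\sigma=h/4$ and $q=k-1$. This gives $\mu^k(S(V))\ge h^{5k+3}\ge h^{6k}$.

*Repairing a fault.* Take $\sigma=h^7$, and call $l_j$ *deep* if it is $\sigma$-deep in both $V_{j-1}$ and $V_j$. Fix $i$, and consider the tuples in $S^+(V)$ for which $(l_i,l_{i+1})$ is faulty. Those in which none of the other lines is deep have measure at most
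$$50\sqrt\Delta\,(42\sigma)^{k-2}\le50h^{23}\mu^k(S(V)).$$
In the remaining tuples, the nearest deep lines before and after the pair, which may coincide, delimit a block of $q\ge2$ lines. For given $q$ there are at most $q$ positions for this block. Given the lines outside it, the block ranges over a set of measure at most $50\sqrt\Delta(42\sigma)^{q-2}$, while every filling in (13) gives a tuple of $S^+(V)$. So these tuples make up a fraction at most
$$\sum_{q\ge2}50q\sqrt\Delta\,(42\sigma)^{q-2}\sigma^{-3}h^{-5q}\le150h^4$$
of $S^+(V)$. Summing over the $k\le1/h$ values of $i$ proves the second assertion. ∎

Parametrize lines by signed distance from the origin and angle, and divide $[-2,2]\times[0,\pi)$ into polynomially many boxes $\Lambda$ of side at most $\Delta/3$. The distances from a point of $\bar D$ to two lines in the same box differ by at most $\Delta$. Put $\chi(\Lambda,V_i,\Lambda')=1$ if $V_i$ contains a point within $\Delta$ of the central lines of both boxes, and $\chi=0$ otherwise. If two lines meet in $V_i$, their boxes have $\chi=1$. If $\chi=1$, any two lines from the two boxes nearly meet in $V_i$.

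Fix a contour $\theta$ of a template. Let $\hat V$ be the polygon through the centres of the squares of $V$. Call $V$ *allowed* if $\hat V\subseteq N_{2\rho}(\theta)$ and $w_{\hat V}(o_\theta)=1$. For $\omega\in S(V)$ we have $|E_\theta(\omega)-E_\theta(\hat V)|\le4RKh$. Set
$$W(V)=\exp\big(-bE_\theta(\hat V)+4bRKh\big),$$
$$M_\theta=\sum_{k=3}^K\frac1k\sum_{V\text{ allowed}}\ \sum_{\Lambda_1,\dots,\Lambda_k}W(V)\prod_{i=1}^k\mu(\Lambda_i)\,\chi(\Lambda_i,V_i,\Lambda_{i+1}).\tag{14}$$

By Green's theorem, $\int u\,w_{\hat V}=\oint_{\hat V}P\,\mathrm dy$, where $P(x,y)=\int_0^xu(x',y)\,\mathrm dx'$. So $E_\theta(\hat V)$ is a sum over edges. The winding number is also a sum over edges, namely of signed crossings of a ray from $o_\theta$. Containment in $N_{2\rho}(\theta)$ is checked edge by edge.

Consequently, once $k$, $V_k$ and $\Lambda_1$ are fixed, (14) is evaluated by a forward recursion. Its state consists of the index, the current square, the current box and the crossing count. Backward sampling draws a term with probability proportional to its value. Both steps take $(bn)^C$ operations.

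**Algorithm 2 (guided contour).**

1. *Draw a term $(k,V,\Lambda_1,\dots,\Lambda_k)$ of (14) with probability proportional to its value.*
2. *Draw the lines $l_i$ independently and uniformly from the boxes $\Lambda_i$, and let $\omega$ be the resulting walk.*
3. *If $\omega\in S(V)$ and $\omega\in\mathcal C_\theta$, return $\omega$ with probability $\mathrm e^{-bE_\theta(\omega)}/W(V)$. In all other cases fail.*

Let $\Omega_\theta$ be the set of walks in the tube of $\theta$ with at most $K$ edges and with $w_\omega(o_\theta)=1$. Put $Y_\theta=\int_{\Omega_\theta}\mathrm e^{-bE_\theta}\,\mathrm d\vec m$, and let $Z_\theta$ be the same integral over the simple walks in $\Omega_\theta$.

**Lemma 6**
*The output of algorithm 2 has $m$-density $\mathrm e^{-bE_\theta}/M_\theta$ on $\mathcal C_\theta$. Moreover,*
$$M_\theta\le(1+\varepsilon)Y_\theta,\qquad Y_\theta\ge\exp\big(-bE_\theta(\theta)-52bR\delta\,\ell(\theta)\big),\qquad Z_\theta\ge(1-49\varepsilon)Y_\theta .$$

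*Proof.* Each of the $k$ anticlockwise tuples representing a member of $\mathcal C_\theta$ has an allowed word. It is returned with $\mu^k$-density $\mathrm e^{-bE_\theta}/(kM_\theta)$, which gives the stated density.

For allowed $V$, the sets $S(V)$ are contained in $\Omega_\theta$ and are disjoint up to null sets. The sum over boxes in (14) is at most $W(V)\mu^k(S^+(V))$. By lemma 5,
$$M_\theta\le(1+h)\mathrm e^{8bRKh}Y_\theta\le(1+\varepsilon)Y_\theta.$$

Next, let $V$ be a word containing the $k\le2\ell(\theta)/\delta\le K$ points marked on $\theta$ in (4). Every walk in $S(V)$ belongs to $\Omega_\theta$ and has energy at most $E_\theta(\theta)+2R\delta\ell(\theta)$. By lemma 5, these walks have $\vec m$-measure at least $h^{6k}/k\ge b^{-25k}$. As $(\log b)/\delta=bR\delta$, the second inequality follows. In particular, $Y_\theta\ge\exp(-bE_\theta(\theta)-b\varepsilon/4)$.

It remains to bound the weight of the self-crossing walks. The lines meeting $D$ have measure 4. So the walks with energy above $E_\theta(\theta)+10\varepsilon$ contribute at most
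$$2\cdot4^K\exp(-bE_\theta(\theta)-10b\varepsilon)\le\varepsilon Y_\theta .$$

Let $\omega\in\Omega_\theta$ be any other self-crossing walk. Split it at a crossing into two closed polygons, and go on splitting until all pieces are simple. Energy and winding numbers are additive under splitting. If $j\ge1$ pieces had winding number $-1$ about $o_\theta$, then $j+1$ would have winding number $1$, and (10) would give
$$E_\theta(\omega)\ge E_\theta(\theta)+j\ell(\theta)-3(j+1)\varepsilon>E_\theta(\theta)+10\varepsilon .$$
So one piece has winding number 1 and all others have winding number 0. By (10), the first splitting therefore produces a walk $\omega'\in\Omega_\theta$ and a loop $\omega''$ with $E_\theta(\omega'')\ge\ell(\omega'')/2$.

Now $\omega$ is obtained from $\omega'$ by inserting $j\ge1$ lines between the two lines meeting at one of its at most $K$ vertices. Starting at that vertex, let $t_1,\dots,t_j$ be the signed distances travelled along $\omega''$ to reach the successive inserted lines. Then $\ell(\omega'')\ge\sum|t_i|$. By (G2), each inserted line contributes a factor at most $2\int\mathrm e^{-b|t|/2}\,\mathrm dt=8/b$. These walks thus have total weight at most
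$$Y_\theta\,K\sum_{j\ge1}(8/b)^j\le48\varepsilon Y_\theta .\qquad∎$$

By (9), $Z\ge\prod_{\theta\in\tau}Z_\theta$ for every template $\tau$. A template has at most $2R^2$ contours and length at most $2R$, and $R^2\varepsilon$ is small. Lemma 6 therefore gives
$$\prod_{\theta\in\tau}M_\theta\le2Z,\qquad Z\ge\tfrac12\exp(-b\hat F-b\varepsilon/4).\tag{15}$$
For the second bound, take $\tau$ to be the long part of $\partial A_0$.

### 4.3. The perfect sampler

Put $c_0=\exp\big(16R-(b-16)(\hat F+3\varepsilon/4)\big)$. Define functions on $\Gamma_D$ and constants by
$$f_0=c_0\,g,\qquad M_0=\lambda c_0,$$
$$f_j(\gamma)=\mathbf 1\{\gamma\in\Gamma[\tau_j]\}\,\mathrm e^{-bF(\gamma^L)}g(\gamma^S),\qquad M_j=\lambda\prod_{\theta\in\tau_j}M_\theta\qquad(1\le j\le J).$$

**Algorithm 3 (perfect sampler).**

1. *Compute $\tau_1,\dots,\tau_J$ and $M_0,\dots,M_J$.*
2. *Draw $j\in\{0,\dots,J\}$ with probability proportional to $M_j$.*
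3. *Generate a proposal $\gamma$ as follows, going back to step 2 upon any failure:*
   - *(i) if $j=0$, run algorithm 1;*
   - *(ii) if $j\ge1$, run algorithm 2 for each $\theta\in\tau_j$, run algorithm 1 once, and take the union. Fail unless the guided contours are long, the unguided contours are short, and the union belongs to $\Gamma_D$.*
4. *Return $\gamma$ with probability $\mathrm e^{-bF(\gamma)}/\sum_{i=0}^Jf_i(\gamma)$. Otherwise go back to step 2.*

**Theorem 1**
*There are absolute constants $b_0$ and $C$ with the following property. Let $U$ be any $n\times n$ image with $|U|\le Rb$, where $R\ge1$ and $b=\beta+2\ge\max(b_0,R^{20})$. Then the output of algorithm 3 has law $\mathbb P_{\beta,U}$, and the expected number of operations is at most*
$$(bn)^C\exp(CR^2a).$$

*Proof.* We first check that $\sum_if_i\ge\mathrm e^{-bF}$. If $F(\gamma)\le\hat F+\varepsilon$ and $k(\gamma)\le K$, then $\gamma\in\Gamma[\tau_j]$ for some $j$ by lemma 4, and $f_j(\gamma)\ge\mathrm e^{-bF(\gamma)}$ by (7).

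For all other $\gamma$ we use
$$bF(\gamma)\ge(b-16)F(\gamma)+16\ell(\gamma)-16R .$$
If $F(\gamma)>\hat F+\varepsilon$, this gives $f_0(\gamma)\ge\mathrm e^{-bF(\gamma)}$ directly. If $k(\gamma)>K$, it does so because $F(\gamma)\ge\hat F-\varepsilon/4$ and $2^{k(\gamma)}\ge\mathrm e^{b\varepsilon}$.

By (9), (12) and lemma 6, the proposal with index $j$ has $m$-density $f_j/M_j$. One pass through steps 2–4 therefore returns a configuration with density $\mathrm e^{-bF}/\sum_jM_j$. So the output has law (1), and the mean number of passes is $\sum_jM_j/Z$.

By (15), $M_j\le2\lambda Z$ for $j\ge1$. Since $\hat F\le0$, also
$$M_0/Z\le2\lambda\exp(16R+12\varepsilon-b\varepsilon/2)\le1 .$$
The mean number of passes is thus at most $2\lambda J+1$. Step 1 takes $(bn)^C\exp(CR^2a)$ operations, and each pass takes $(J+1)(bn)^C$ on average. Wald's identity and (11) complete the proof. ∎

**Corollary 1**
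*Let $U$ be any $n\times n$ image with $|U|\le Rb$, where $R\ge1$.*

*(i) For every $\beta\ge0$, $\mathbb P_{\beta,U}$ can be simulated perfectly in at most $(bn)^C\exp(CR^{21})$ expected operations.*

*(ii) Suppose $b\ge\max(b_0,(R+1)^{40})$. For all $t\in[-1,1]$ outside a set of Lebesgue measure at most $b^{-1/20}$, algorithm 3 simulates $\mathbb P_{\beta,U+bt}$ in at most $(bn)^C$ expected operations.*

*Proof.* (i) If theorem 1 applies, use $a\le1$. Otherwise $bR\le CR^{21}$. In that case, simulate the Arak process with free boundary by its dynamic representation (Arak & Surgailis, 1989). On the event that it avoids $\partial D$, its law is proportional to $\mathrm e^{-2\ell}m$. On that event, accept with probability $\exp(-\beta\ell(\gamma)-\int_{A(\gamma)}U-bR)$. The empty configuration alone gives an acceptance probability of at least $c\,\mathrm e^{-bR}$.

(ii) The function $\Phi(t)=\inf_A(F(A)+t|A|)$ is concave, with slopes in $[0,1]$. Put $r=b^{-1/10}$. If $A$ and $A'$ attain $\Phi(t)$ to within $r^2$, then by (3) their union and intersection attain it to within $2r^2$. Using these two sets as competitors at $t-r$ and $t+r$ gives
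$$|A\triangle A'|\le G(t)+4r,\qquad G(t)=\frac{2\Phi(t)-\Phi(t-r)-\Phi(t+r)}r .$$
We have $G\ge0$ and $\int G\le r$. So $G\le b^{-1/20}$ outside a set of measure at most $b^{-1/20}$. For such $t$, the ambiguity of $U+bt$ satisfies $(R+1)^2a\le5$. Apply theorem 1 with $R+1$ in place of $R$. ∎

## 5. Intractability for unrestricted images

We now show that the area interaction cannot be left unrestricted. The obstruction is the hard core exclusion between contours.

The following problem is NP-hard (Fowler *et al.*, 1981; Imai & Asano, 1983). Given at most $N$ distinct, congruent, closed, axis-parallel squares with integer corners in $[0,N]^2$, where $N$ is written in unary, find a largest subfamily of pairwise disjoint squares. Let $\alpha$ be the size of such a subfamily. We may assume that $N$ is large. Put
$$\zeta=N^{-10^4},\qquad L=\lfloor\log(1/\zeta)\rfloor,\qquad n=L/\zeta,\qquad\kappa=\tfrac13+\tfrac1{100},$$
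and construct an image as follows.

1. Enlarge each square by $1/4$ on every side, scale the picture by $N^{-3}$, and place it near the centre of $D$. The squares now have a common side $d\in[N^{-3},2N^{-2}]$.
2. Replace each square by a *bundle* of $N$ concentric square outlines, called *frames*, with sides $d+jN^{-8}$ for $j=1,\dots,N$. Shift each frame by an independent uniform vector in $[0,N^{-9}]^2$. Round positions and side lengths to multiples of $3\zeta$.
3. The *sites* of a frame are its four corners and the eight points trisecting its sides. The *detector* at a site is the axis-parallel square of side $2\zeta$ centred there.
4. On a trisection detector, let $U=-\frac5{12}L\zeta^{-2}$ on the half inside the frame, and the opposite value on the other half. On a corner detector, let $U=-\kappa L\zeta^{-2}$ on the quarter inside the frame and on the diagonally opposite quarter, and the opposite value on the other two quarters.
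5. Reverse these signs on the second, fourth, and all further even-numbered frames of each bundle, counted from the outside. Put $U=0$ outside the detectors.

In step 2, a site falls within $N^{-17}$ of a given line with probability $O(N^{-8})$. There are at most $12N^2$ sites. So with probability $1-O(N^{-2})$, the sites are at least $N^{-18}$ apart, and any three that are not on one side of a frame span a triangle of area at least $N^{-35}$. Assume that this event occurs. Then the detectors are disjoint, and no line meets three detectors unless they belong to one side of a frame. Also, $U$ is a rational $n\times n$ image with $|U|\le n^2$.

A *quadrilateral of a frame* is a four-sided contour with one vertex in each of its corner detectors. It meets all twelve detectors of that frame and no others. Quadrilaterals of different frames are disjoint if the frames lie in the same bundle or come from disjoint squares. They intersect otherwise.

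Say that $\gamma$ *traces* a frame if it contains a quadrilateral of that frame, and no other contour of $\gamma$ meets the frame's detectors. Define the *score* of a detector $Q$ by
$$s_Q(\gamma)=\frac1L\Big|\int_{A(\gamma)\cap Q}U\Big| .$$
As $\int_QU=0$, the score is unchanged when the colours are exchanged, and it vanishes if $\gamma$ misses $Q$. It is at most $5/6$ at a trisection point, and at most $2\kappa<5/6$ at a corner.

Call a line *aligned* with a side of a frame if it meets two detectors of that side. Put $\psi(l)=\zeta^{-1.995}$ for aligned lines. For any other line, meeting $j\in\{0,1,2\}$ detectors, put $\psi(l)=\zeta^{-11j/12}$.

**Lemma 7**
*If $\gamma$ traces no frame, then $\exp\big(L\sum_Qs_Q(\gamma)\big)\le\prod_{e\in\gamma}\psi(l[e])$. The integral of $\psi$ over the lines meeting $D$ is at most 5.*

*Proof.* Consider the edges that meet a detector. For each side with which some of them are aligned, choose one of these and call it *principal*. Call all the others *extra*. An aligned edge grants an allowance of $1.995$ to its frame. Any other edge grants $11/12$ for each detector it meets. It suffices to show that the total score of each frame is at most its total allowance.

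The allowance of a non-aligned edge covers the score of each detector it meets, with at least $1/12$ to spare. The allowance of an aligned extra edge covers both corners of its side, again with at least $1/12$ to spare. The remaining trisection detectors with non-zero score lie on sides having a principal edge, and they score at most $5/3$ per side.

A corner detector met by no extra edge is met by at most two edges. Each makes an angle $O(\zeta/d)$ with the corresponding side. If they share a vertex in the detector, the score is at most $\kappa+o(1)$. Otherwise, each edge meeting the detector crosses it completely. The score is then $o(1)$, because the integral of $U$ over the part of a corner detector in any axis-parallel half-plane is zero.

Suppose the frame has $p\le4$ principal edges, and $q\le p$ corners of the shared-vertex kind. The score not yet covered is at most
$$\tfrac53p+\kappa q+o(1)=2.01p-\kappa(p-q)+o(1).$$
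If some extra edge meets the frame's detectors, its spare $1/12$ exceeds $0.015p+o(1)$, so the allowance suffices. If none does and $p\ge1$, then $q\le p-1$ because the frame is not traced, and again the allowance suffices. If none does and $p=0$, the score is zero.

Finally, the lines meeting a given detector have measure $8\zeta$, and those meeting two given detectors have measure at most $C\zeta^2N^{18}$. So the integral of $\psi$ is at most $4+CN^2\zeta^{1/12}+CN^{22}\zeta^{0.005}\le5$. ∎

A *rounded sample* is the list of contours of a sample, with each vertex replaced by the pixel containing it.

**Theorem 2**
*Let $\beta$ be any real constant or, more generally, a function of $n$ that is bounded below and is at most $n^{1/100000}$ for large $n$. Suppose that a randomized polynomial-time Turing machine, given any rational $n\times n$ image with $|U|\le n^2$, produces an output within total variation distance $1/2$ of a rounded sample from $\mathbb P_{\beta,U}$. Then* NP = RP.

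*Proof.* Use the image constructed above, and note that $|b|\le N$. In vertex coordinates, $m$ has density $\prod_i|\sin\phi_i|/\ell_i$, where the $\phi_i$ are the angles and the $\ell_i$ the edge lengths (Arak *et al.*, 1993).

Describe a quadrilateral $\omega$ of a frame by the offsets $x\in[-1,1]^8$ of its vertices from the corners, in units of $\zeta$. Before the sign reversal of step 5,
$$-\int_{\operatorname{int}\omega}U=L\big(H(x)+O(\zeta/d)\big),$$
where $H$ is the same for all frames. A corner with offset $(x_1,x_2)$ contributes $\kappa(1-|x_1|)(1-|x_2|)$ to $H$. A trisection point passed at transverse offset $y$ contributes $\frac56(1-|y|)$. Thus $H$ is non-negative and Lipschitz, and $H(0)=8.04$.

It follows that the integral of $\exp(-b\ell(\omega)+|\int_{\operatorname{int}\omega}U|)$ over the quadrilaterals of any frame equals $(1+O(N^{-4}))z$, where
$$z=\mathrm e^{-4bd}d^{-4}\zeta^8\int_{[-1,1]^8}\mathrm e^{LH(x)}\,\mathrm dx\ \ge\ c\,\zeta^{-0.04}L^{-8}\ \ge\ N^2 .$$
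The same holds if the absolute value is replaced by the sign favoured by the frame.

Take $\alpha$ disjoint squares, and one quadrilateral for every frame in their bundles. The colours alternate within each bundle, as step 5 requires. Hence $Z\ge\frac12z^{N\alpha}$.

Now fix a set $I$ of frames, and consider the configurations that trace exactly the frames in $I$. Removing the corresponding quadrilaterals leaves a configuration that traces no frame, and does not change the scores of the other detectors. By lemma 7 and (2), these configurations contribute at most $C'[(1+O(N^{-4}))z]^{\#I}$ to $Z$.

Summing over the sets $I$ that meet fewer than $\alpha$ bundles gives at most
$$C'2^N\big[1+(1+O(N^{-4}))z\big]^{N(\alpha-1)}\le CC'2^Nz^{N(\alpha-1)} .$$
So with probability at least $1-CC'(2/z)^N$, a sample contains quadrilaterals from $\alpha$ different bundles. As its contours are disjoint, these bundles come from pairwise disjoint squares. They can be read off from the rounded sample.

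The assumed machine therefore finds a largest disjoint subfamily with probability at least $1/3$, in time polynomial in $N$. Disjointness can be verified, so NP = RP. ∎

In particular, unless NP = RP, no Markov chain whose steps can be carried out in polynomial time mixes in polynomial time from the empty configuration for all images.

## 6. Conclusion

We constructed a perfect sampler for area-interacting polygonal Markov fields in the unit square. Its expected cost is polynomial for every image and every $\beta\ge0$, as long as the ratio of area to length interaction is bounded. Without a restriction on this ratio, simulation is NP-hard at every fixed temperature.

For images with bounded log-likelihood ratio per pixel, the sampler is polynomial when $\beta$ is at least of order $n^2$, and for most offsets when $\beta\ge n^{1.96}$. Hardness holds up to a small power of $n$. The range in between remains open, as does the case of growing windows at fixed temperature. The constants and exponents in theorem 1 are very large, so the result establishes polynomial complexity but does not yet give a practical routine.
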